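# Private Adaptive Optimizers Are Linear in Wide Networks: An Invariance Principle and the Price of Bias Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) training usually feeds noised gradients to an adaptive optimizer, but it is unclear what the adaptivity contributes. Chooi et al. (2025) found that correcting the second moment of DP-AdamW for the privacy noise makes it worse, and asked why this happens and how the optimizers compare on larger models. We answer both questions for wide networks. For every sign-symmetric coordinatewise optimizer with decoupled weight decay and a subgaussian response to noise, we construct a *linear twin*: a fixed linear filter of the noised gradients plus independent Gaussian noise. We prove that replacing the optimizer by its twin on the weight matrices changes the expectation of any smooth bounded test loss by $\tilde O(N^{-1/12})$ at width $N$. The theorem covers deep smooth networks, including transformers, with standard per-example clipping. It needs neither convexity nor small learning rates, and its constants are polynomial in the training time. Without momentum, the twin of an Adam-type method is exactly DP-SGD with a larger noise multiplier. Bias correction with a small stability constant more than doubles the noise variance at every step. With momentum, the factor two persists asymptotically.

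## 1. Introduction

Private deep learning rests on DP-SGD (Abadi et al., 2016), which clips per-example gradients and adds Gaussian noise. Post-processing is free, so the noised gradients can be passed to any optimizer. This has produced private versions of Adam, AdamW, RMSProp and sign descent, all with the same privacy accounting. Whether they use the privacy budget better than DP-SGD is an open question (Compagnoni et al., 2026).

Tang et al. (2024) argued that noise swamps the second moment of DP-Adam and reduces it to DP-SGD with momentum. They proposed restoring adaptivity by subtracting the noise variance. Chooi et al. (2025) combined this correction with decoupled weight decay and found that it lowered accuracy in all nine of their settings. They suspected the clamp in the corrected denominator. They also suggested that the advantage of their optimizers might grow with model size.

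We show that in sufficiently wide networks, no coordinatewise correction of this kind can restore an advantage on the weight matrices. The predictions of the trained network depend on the optimizer only through two matrices computed by running it on pure noise: its linear response and its covariance. Everything else it does acts as additional Gaussian noise.

We then compute that noise. Without momentum, DP-AdamW multiplies the noise variance at step $t$ by at most $1+2(1-\beta_2)+2/t$. The corrected optimizer multiplies it by more than $2$ when its stability constant is small. DP-SGD therefore reproduces its test performance under a strictly stronger privacy guarantee.

Section 2 reviews earlier work. Section 3 defines the linear twin and states our guarantees, Section 4 discusses them, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Motivation and Related Work

Mohapatra et al. (2022) and Tang et al. (2024) observed that the denominator of DP-Adam is nearly constant when noise dominates. This concerns a single update of one optimizer. It does not control the error over a nonconvex training run, and it does not apply to the corrected denominator, which is far from constant. Ganesh et al. (2025) showed that unbiased second-moment estimates are negative on a constant fraction of coordinates in high dimension, and found empirically that they can hurt. Compagnoni et al. (2026) compared DP-SGD with DP-SignSGD through small-learning-rate diffusion approximations, leaving other optimizers to separate treatment. We prove one finite-width theorem for all these methods and determine the cost of bias correction.

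Without privacy noise the situation is different: the infinite-width dynamics of Adam remain nonlinear in the gradients (Yang and Littwin, 2023). We borrow from that line of work the description of a network as a sequence of matrix products and entrywise maps. Golikov and Yang (2022) proved universality with respect to the initial weight distribution, whereas ours is with respect to the optimizer.

Several ingredients are classical. Splitting a function of a Gaussian signal into a linear part and an uncorrelated residual goes back to Bussgang (1952). Polyak and Tsypkin (1980) found the corresponding efficiency ratio for memoryless transformations in stochastic approximation. Our proof uses Lindeberg replacement (Chatterjee, 2006; Mossel et al., 2010) inside a Girsanov density. Dembo et al. (2021) used this combination for universality in the disorder of spin glass dynamics. Change of measure also controls noisy network training in Tsipory et al. (2026). Our step is to notice that after a change of measure, the optimizer itself becomes a family of independent random variables that can be replaced one at a time.

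## 3. The Linear Twin: Algorithm and Theoretical Guarantees

### 3.1 The Linear Twin: The Algorithm

We train $d$ parameters on $n$ examples for $T$ steps, with batches $\mathcal B_t$ drawn independently of the noise. With clip norm $C$, nominal batch size $B$ and noise multiplier $\sigma$, put $s=\sigma C/B$ and $\Phi=s^2$. The noised gradient is

$$\tilde g_t=g_t(\theta_{t-1})+s\zeta_t,\qquad g_t(\theta)=\frac1B\sum_{j\in\mathcal B_t}\frac{\nabla\ell_j(\theta)}{\max(1,\|\nabla\ell_j(\theta)\|/C)},\qquad \zeta_t\sim\mathcal N(0,I_d).$$

Write $Z_t=\tilde g_t/s$. Let $\hat m_t$ and $\hat v_t$ be the averages of $\tilde g_k$ and $\tilde g_k^2$ over $k\le t$, with weights proportional to $\beta_1^{t-k}$ and $\beta_2^{t-k}$. Following AdamW (Loshchilov and Hutter, 2019), the optimizers of Chooi et al. (2025) are

$$\theta_t=(1-\eta_t\lambda)\theta_{t-1}-\eta_tP_t\hat m_t,\qquad 
P_t=\begin{cases}(\hat v_t+\epsilon_0)^{-1/2}&\text{(DP-AdamW)},\\ \max(\hat v_t-\Phi,\gamma)^{-1/2}&\text{(DP-AdamW-BC)},\end{cases}\tag{1}$$

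where $\eta_t>0$ and $0\le\eta_t\lambda\le1$. We treat a much larger class. Recall that $\|X\|_{\psi_2}\le b$ means $\mathbb E e^{X^2/b^2}\le2$.

**Assumption 3.1 (optimizer).** The iterates have the form
$$\theta_{t,i}=\rho_t\theta_{0,i}+U_t(Z_{1,i},\dots,Z_{t,i}),$$
where $\rho_0=1$, $|\rho_t|\le1$, and each $U_t$ is measurable and odd. For $z\sim\mathcal N(0,I_T)$ we have $\|U_t(z)\|_{\psi_2}\le b$.

Decoupled weight decay gives this form with $\rho_t=\prod_{k\le t}(1-\eta_k\lambda)$. The optimizers in (1) satisfy the assumption with $b=2s\epsilon_0^{-1/2}\sum_t\eta_t$ and $b=2s\gamma^{-1/2}\sum_t\eta_t$ respectively. AdaGrad, AMSGrad, Lion and sign descent also satisfy it. No continuity is required.

> **Algorithm 1: The linear twin of $U$**
>
> 1. With $z\sim\mathcal N(0,I_T)$, compute $A_{tk}=\mathbb E[U_t(z)z_k]$ and $R=\operatorname{Cov}(U(z)-Az)$.
> 2. Independently for each coordinate $i$, draw $(r_{1,i},\dots,r_{T,i})\sim\mathcal N(0,R)$.
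> 3. For $t=1,\dots,T$, compute $Z_t=\tilde g_t/s$ at $\theta_{t-1}$ and set
> $$\theta_t=\rho_t\theta_0+\sum_{k\le t}A_{tk}Z_k+r_t.$$

The matrix $A$ is lower triangular. Neither $A$ nor $R$ depends on the data or the model.

### 3.2 Equivalence Guarantees

A single number $Q\ge2$ will bound all parameters other than the width.

**Assumption 3.2 (network).** The network computes a list of vectors in $\mathbb R^N$. Each is one of the following:

1. an input determined by the example, with entries bounded by $Q$;
2. a trained vector (a bias, a gain, or an embedding row selected by the example), with initial entries bounded by $Q$;
3. $WF/\sqrt N$, where $W$ is a trained $N\times N$ matrix and $F$ is an earlier vector that does not depend on $W$;
4. $EF$, where $F$ is an earlier vector and $E$ is a fixed matrix with absolute row and column sums at most $Q$;
5. a smooth map $\phi$ applied entrywise to earlier vectors, where $\phi$ and its derivatives up to order six grow at most polynomially.

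The output $f(x;\theta)\in\mathbb R^q$ consists of the first $q$ entries of the last vector. The loss is $\ell_j(\theta)=\ell(f(x_j;\theta),y_j)$, where $\ell(\cdot,y)$ has continuous partial derivatives of orders one to six bounded by $Q$.

The *architecture* is the pattern of the list together with the maps $\phi$ and the number $q$. It does not depend on $N$.

**Assumption 3.3 (initialization).** One of the following holds.

- (a) *Random weights.* The entries of the trained matrices are independent and centered, with $\psi_2$-norm at most $Q$.
- (b) *Arbitrary, possibly pretrained, weights.* Each trained matrix starts with operator norm at most $Q\sqrt N$. Every $\phi$ has bounded derivatives of orders one to six, and trained matrices are applied only to inputs or to outputs of bounded maps $\phi$.

**Assumption 3.4 (sizes).** The quantities $b$, $C$, $1/C$, $|\mathcal B_t|/B$, $\log(ndT)$ and $\Lambda:=\sqrt T/s$ are at most $Q$.

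*Remark.* Case (a) includes multilayer perceptrons, residual networks, convolutional networks and transformer classifiers with GELU or SiLU activations. The number of positions and the head dimension are fixed, and rectangular matrices are split into blocks. Layer normalization and attention are built from items 4 and 5. Case (b) includes deep tanh networks with any weights of the usual spectral scale. Cross-entropy is an admissible loss.

**Theorem 3.5.** *Under Assumptions 3.1–3.4, let $\theta_T$ be the result of private training with the optimizer $U$. Let $\theta_T^{\rm lin}$ be the result when all trained matrices are updated by the linear twin, while trained vectors, if any, keep $U$. There is a constant $a$, depending only on the architecture, such that*
$$\big|\mathbb E\,\psi(f(x;\theta_T))-\mathbb E\,\psi(f(x;\theta_T^{\rm lin}))\big|\le Q^{a}N^{-1/12}$$
*for every test input $x$ and every $\psi:\mathbb R^q\to[-1,1]$ with continuous partial derivatives up to order five bounded by $Q$.*

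*Remark.* We make three comments on the statement.

First, averaging over test examples gives the same bound for the expected test loss. The exponent $1/12$ comes from the kink in the clipping map. With the smooth clipping $v\mapsto Cv/\sqrt{C^2+\|v\|^2}$, the proof gives $Q^aN^{-1/2}$.

Second, nothing is exponential in the training time. Under the usual calibration $\sigma\asymp(B/n)\sqrt{T\log(1/\delta)}/\epsilon$, we have $C\Lambda\asymp n\epsilon/\sqrt{\log(1/\delta)}$. For fixed $C$, a width polynomial in $n\epsilon$, $b$ and $\log(ndT)$ therefore suffices. The dynamics may be unstable, since the proof never compares two trajectories.

Third, the data have an effect of order one in this regime, and a polynomial width is necessary. Let $f$ be the first entry of $W\mathbf 1/\sqrt N$, with $\ell=f$, $C=1$ and $W_0=0$, and take one step of $U_1=-\operatorname{sign}$. The twin gives $f\sim\mathcal N(-\sqrt{2/\pi}\,\Lambda,1)$, while the optimizer always gives $|f|\le\sqrt N$. So equivalence fails when $N\ll\Lambda^2$.

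Theorem 3.5 follows from an invariance principle that makes no reference to networks. Write $\xi_t=\theta_t-\rho_t\theta_0$, so that $Z_t=G_t(\xi_{t-1})/s+\zeta_t$ with $G_t(\xi)=g_t(\rho_{t-1}\theta_0+\xi)$.

Now allow arbitrary $C^5$ maps $G_t:\mathbb R^d\to\mathbb R^d$ and $\Psi:\mathbb R^d\to[-1,1]$. They may depend on randomness independent of the noise, such as the batches and the initialization. Fix a set $\mathcal I$ of coordinates and numbers $h,D>0$. Define the influences

$$I_{t,i}=\max_{1\le k\le5}h^{-k}\big(\|\partial_i^kG_t\|+|\partial_i^{k-1}G_{t,i}|\big)\quad(t\le T),\qquad I_{T+1,i}=\max_{1\le k\le5}h^{-k}|\partial_i^k\Psi|,$$

and put
$$M_t=1+\max_{i\in\mathcal I}I_{t,i}+\Big(D^{-1}\sum_{i\in\mathcal I}I_{t,i}^2\Big)^{1/2}.$$

**Theorem 3.6.** *Let $U$ satisfy Assumption 3.1, and let $Q\ge2$ bound $b$, $\Lambda$, $\log(dT)$ and every $\|G_t\|$. Suppose that*
$$\Pr\big(M_t(\xi)>(Qu)^a\big)\le2e^{-u^2}\qquad(u\ge1,\ t\le T+1)\tag{2}$$
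*whenever $\xi$ is independent of $(G,\Psi)$ and has independent centered coordinates of $\psi_2$-norm at most $2b$. Then replacing $U$ by its twin on $\mathcal I$ changes $\mathbb E\Psi(\xi_T)$ by at most*
$$Q^{a'}\big(h^4\sqrt{|\mathcal I|D}+|\mathcal I|h^5\big),$$
*where $a'$ depends only on $a$.*

*Remark.* Condition (2) concerns the model under independent random perturbations of its weights. Checking it requires no knowledge of the training trajectory.

Proofs of Theorems 3.5 and 3.6 are in Appendix A.

### 3.3 Privacy Guarantees

The extra noise of the twin can be moved into the Gaussian mechanism, where it buys privacy. We now determine how much there is. Let
$$\omega_t=\frac{1-\beta_2}{1-\beta_2^t}\le(1-\beta_2)+\frac1t$$
be the weight of the newest gradient in $\hat v_t$. Expectations of $P_t$ below are taken on pure noise, $\tilde g_k=sz_k$. We begin with the case without momentum.

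**Theorem 3.7.** *Let $\beta_1=0$ in (1), and let $P_t>0$ be any function of $\tilde g_1^2,\dots,\tilde g_t^2$ for which Assumption 3.1 holds. Put*
$$p_t=\mathbb E[z_t^2P_t],\qquad \kappa_t=\mathbb E[z_t^2P_t^2]/p_t^2.$$
*The linear twin is DP-SGD with decay factor $1-\eta_t\lambda$, learning rate $\eta_tp_t$ and noise multiplier $\sigma\sqrt{\kappa_t}$. Moreover:*

1. *$\kappa_t\ge1$, with equality only if $P_t$ is almost surely constant.*
2. *For DP-AdamW, $\kappa_t\le1+2\omega_t$.*
3. *For DP-AdamW-BC, $\lim_{\gamma\to0}\kappa_t>2$ for every $t\ge1$ and $\beta_2\in(0,1)$. This limit tends to $2$ as $\omega_t\to0$.*

*Remark.* Holding $\eta_t/\sqrt\gamma$ fixed keeps $b$ bounded, so Theorem 3.5 applies uniformly as $\gamma\to0$. Suppose that only matrices are trained, with full batches, and that $\gamma$ is small enough. If composition certifies DP-AdamW-BC as $\mu$-Gaussian DP (Dong et al., 2022), then its twin is $\mu/\sqrt2$-Gaussian DP. The two have the same expected test loss up to $Q^aN^{-1/12}$.

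For general $\beta_1$, we say that the twin *admits multipliers* $\sigma\sqrt{\kappa_t}$, where $\kappa_t\ge1$, if
$$R\succeq A\operatorname{diag}(\kappa_t-1)A^\top.\tag{3}$$
In that case we can write $r=A\operatorname{diag}(\sqrt{\kappa_t-1})z'+r'$, with $z'$ standard Gaussian and $r'$ an independent Gaussian vector. Absorbing $z'$ into the gradient noise shows that the twin is a post-processing of gradients privatized with multipliers $\sigma\sqrt{\kappa_t}$.

For $X\sim\mathcal N(0,1)$ and $\varrho>0$, define
$$\kappa(\varrho)=\frac{\mathbb E\max(X,\varrho)^{-1}}{\big(\mathbb E\max(X,\varrho)^{-1/2}\big)^2}.$$

**Theorem 3.8.** *The function $\kappa$ decreases from $\kappa(0^+)=2$ to $\kappa(\infty)=1$. For every $\beta_1\in[0,1)$, $\varrho>0$ and $1\le\kappa'<\kappa(\varrho)$, there is $\bar\omega>0$ with the following property. For all $T$, all $\beta_2\in(0,1)$ and all $0<\gamma\le\varrho\,\Phi\sqrt{1-\beta_2}$, the twin of DP-AdamW-BC admits the multiplier $\sigma\sqrt{\kappa'}$ at every step with $\omega_t\le\bar\omega$, and $\sigma$ at the other steps.*

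Proofs of Theorems 3.7 and 3.8 are in Appendix B.

## 4. Discussion

*First, width removes the benefit of coordinatewise adaptivity on weight matrices.* Any trade-off between privacy and test loss reached in our setting is also reached, up to the stated error, with a linear optimizer on those matrices. A remaining advantage must come from the linear filter, from embeddings, biases and gains, or from a privacy budget that is large relative to the width.

*Second, the clamp is costly, as Chooi et al. suspected.* For small $\gamma$, the corrected optimizer effectively moves a coordinate only when $\hat v_t\le\Phi$. The noise decides this event, so about half of the gradients that were paid for are discarded. Theorem 3.8 identifies $\Phi\sqrt{1-\beta_2}$ as the scale of $\gamma$ below which this loss appears. The formula for $p_t$ also predicts that the learning rate must shrink by a factor of order $\sqrt{\Phi/\gamma}$. This agrees qualitatively with their tuned learning rates, which are about 5 to 110 times smaller with the correction.

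*Third, decoupled weight decay acts as an ordinary ridge penalty.* The twin in Theorem 3.7 is DP-SGD with an unclipped $L_2$ penalty of strength $\lambda/p_t$. Decay may well be useful, but in this regime DP-SGD can obtain the same benefit.

We have not optimized the exponent $a$. The bound is not numerically informative at the widths used in existing experiments, so it does not contradict the gains that Tang et al. measured.

## 5. Conclusion

In wide networks, a private coordinatewise optimizer acts on the weight matrices as a linear filter plus noise. Both parts can be computed from a scalar simulation that uses no data. Second-moment bias correction does not restore adaptivity in this regime. With a small stability constant, it doubles the noise variance.

## References

- Abadi, M., et al. Deep learning with differential privacy. CCS, 2016.
- Bussgang, J. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT technical report, 1952.
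- Chatterjee, S. A generalization of the Lindeberg principle. Annals of Probability, 2006.
- Chooi, J., Cong, K., Li, R., and Sun, L. DP-AdamW: Investigating decoupled weight decay and bias correction in private deep learning. arXiv:2511.07843, 2025.
- Compagnoni, E. M., Stanghellini, A., Islamov, R., Lucchi, A., and Koloskova, A. Adaptive methods are preferable in high privacy settings: An SDE perspective. arXiv:2603.03226, 2026.
- Dembo, A., Lubetzky, E., and Zeitouni, O. Universality for Langevin-like spin glass dynamics. Annals of Applied Probability, 2021.
- Dong, J., Roth, A., and Su, W. Gaussian differential privacy. JRSS B, 2022.
- Ganesh, A., McMahan, B., and Thakurta, A. On design principles for private adaptive optimizers. arXiv:2507.01129, 2025.
- Golikov, E. and Yang, G. Non-Gaussian tensor programs. NeurIPS, 2022.
- Loshchilov, I. and Hutter, F. Decoupled weight decay regularization. ICLR, 2019.
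- Mohapatra, S., Sasy, S., He, X., Kamath, G., and Thakkar, O. The role of adaptive optimizers for honest private hyperparameter selection. AAAI, 2022.
- Mossel, E., O'Donnell, R., and Oleszkiewicz, K. Noise stability of functions with low influences. Annals of Mathematics, 2010.
- Polyak, B. and Tsypkin, Ya. Optimal pseudogradient adaptation algorithms. Automation and Remote Control, 1980.
- Tang, Q., Shpilevskiy, F., and Lécuyer, M. DP-AdamBC: Your DP-Adam is actually DP-SGD (unless you apply bias correction). AAAI, 2024.
- Tsipory, M., Gaash, O., Harel, I., Srebro, N., and Soudry, D. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Yang, G. and Littwin, E. Tensor programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.

## A. Equivalence Guarantees: Proofs

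### A.1 Proof of Theorem 3.6

Here $c$ denotes absolute constants, and $Q^{O(1)}$ denotes a power of $Q$ whose exponent depends only on $a$.

**Mixing the two optimizers.** Fix $p\in(0,1)$. Give coordinate $i$ a type $\alpha_i$, which is Bernoulli($p$) for $i\in\mathcal I$ and equals $1$ otherwise. Define $\xi_{\cdot,i}$ from $Z_{\cdot,i}$ by $U$ if $\alpha_i=1$, and by the twin if $\alpha_i=0$.

Let $\mathbb P_0$ be the law under which $(G,\Psi)$, the types, the twin noises $r_{\cdot,i}$ and the vectors $Z_t$ are independent, with $Z_t\sim\mathcal N(0,I_d)$. Let $\mathcal F_t$ be generated by $(G,\Psi,\alpha,r)$ and $Z_1,\dots,Z_t$.

Suppose that $m_t$ is $\mathcal F_{t-1}$-measurable and $\sum_t\|m_t\|^2\le Q^4$. Put
$$L=e^S,\qquad S=\sum_t\Big(\langle m_t,Z_t\rangle-\tfrac12\|m_t\|^2\Big).$$
Integrating one Gaussian vector at a time gives three facts.

- $L$ is a probability density that preserves the law of $\mathcal F_0$.
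- Under $L\,\mathbb P_0$, the vector $\zeta_t=Z_t-m_t$ is standard Gaussian and independent of $\mathcal F_{t-1}$.
- $\mathbb E_0[L^2\mid\mathcal F_0]\le e^{Q^4}$.

With $m_t=G_t(\xi_{t-1})/s$, the law $L\,\mathbb P_0$ is that of training with the mixed optimizer. Let $\mathcal E(p)=\mathbb E_0[\Psi(\xi_T)L]$, a polynomial in $p$. We must bound $|\mathcal E(1)-\mathcal E(0)|$, and
$$\mathcal E'(p)=\sum_{i\in\mathcal I}\Big(\mathbb E_0[\Psi(\xi_T)L\mid\alpha_i=1]-\mathbb E_0[\Psi(\xi_T)L\mid\alpha_i=0]\Big).\tag{4}$$

**Switching off one coordinate.** Fix $i\in\mathcal I$. For $\tau\in[0,1]$, let $\Pi_\tau$ multiply coordinate $i$ by $\tau$ and leave the others unchanged. Set
$$m_t(\tau)=\Pi_\tau G_t(\Pi_\tau\xi_{t-1})/s,\qquad X_i(\tau)=\Psi(\Pi_\tau\xi_T)L(\tau),$$
where $L(\tau)=e^{S(\tau)}$ is built from $m_t(\tau)$. Then $X_i(1)=\Psi(\xi_T)L$.

Each $L(\tau)$ is a probability density, which is what prevents exponential factors. Write $\mathbb P^\tau$ and $\mathbb E^\tau$ for the corresponding law and expectation. The law $\mathbb P^1$ does not depend on $i$.

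With $\bar\xi=1+\max_{t,j}|\xi_{t,j}|$, define
$$J_i=\bar\xi^{\,5}\Big(s^{-2}\sum_{t\le T}I_{t,i}(\Pi_\tau\xi_{t-1})^2+I_{T+1,i}(\Pi_\tau\xi_T)^2\Big)^{1/2},$$
$$\bar J=\bar\xi^{\,5}(1+\Lambda)\max_{t\le T+1}M_t(\Pi_\tau\xi_{t-1}).$$
Then $\bar J\ge\max(1,J_i)$. At $\tau=1$, the variable $\bar J$ does not depend on $i$, and
$$\sum_{i\in\mathcal I}J_i^2\le D\bar J^2.\tag{5}$$

**Claim 1:** $\mathbb E^\tau\bar J^{10}\le Q^{O(1)}$, also conditionally on $\alpha_i$.

**Proof:** On pure noise, the twin's output at time $t$ is Gaussian with the same variance as $U_t(z)$. Its $\psi_2$-norm is therefore at most $2b$. Under $\mathbb P_0(\cdot\mid\alpha_i)$, each $\Pi_\tau\xi_t$ thus satisfies the conditions of (2). A union bound gives, for $u\ge1$ and some $a_1$ depending only on $a$,
$$\mathbb P_0\big(\bar J>(Qu)^{a_1}\mid\alpha_i\big)\le2(d+1)(T+1)e^{-u^2}.$$
By Cauchy–Schwarz, the same event has $\mathbb P^\tau(\cdot\mid\alpha_i)$-probability at most $\exp(cQ^4-u^2/2)$. Integrating this tail proves the claim.

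**Claim 2:** For $1\le k\le5$, write $X_i^{(k)}(\tau)=Y_{i,k}L(\tau)$. Then
$$\mathbb E^\tau Y_{i,k}^2\le c\,h^{2k}\,\mathbb E^\tau\big(J_i^2+J_i^{2k}\big),$$
also conditionally on $\alpha_i$.

**Proof:** For $1\le j\le5$,
$$s\,m_t^{(j)}=\xi_{t-1,i}^j\,\Pi_\tau\partial_i^jG_t+j\,\xi_{t-1,i}^{j-1}\,(\partial_i^{j-1}G_{t,i})\,e_i.$$
Hence
$$\Big(\sum_t\|m_t^{(j)}\|^2\Big)^{1/2}\le5h^jJ_i,\qquad \big|\partial_\tau^j\Psi(\Pi_\tau\xi_T)\big|\le h^jJ_i.\tag{6}$$
Differentiating $S$ gives
$$S^{(j)}=\sum_t\langle m_t^{(j)},Z_t-m_t\rangle-\frac12\sum_{0<l<j}\binom jl\sum_t\langle m_t^{(l)},m_t^{(j-l)}\rangle.$$
Under $\mathbb P^\tau$, the first sum integrates the predictable vectors $m_t^{(j)}$ against standard Gaussian innovations. By the Burkholder–Davis–Gundy inequality and (6), its $L^v$-norm is at most $ch^j\|J_i\|_v$ for $2\le v\le10$. Each inner sum in the second term is at most $(5h^lJ_i)(5h^{j-l}J_i)$ in absolute value, and we count it as two factors.

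By the product rule, $Y_{i,k}$ is a fixed linear combination of products of derivatives of $S$ and of $\Psi(\Pi_\tau\xi_T)$, of total order $k$. Apart from a possible factor $|\Psi|\le1$, each product is bounded by $w$ factors of the kinds above, where $1\le w\le k$. Hölder's inequality bounds its second moment by $ch^{2k}\mathbb E^\tau J_i^{2w}$. Since $J_i^{2w}\le J_i^2+J_i^{2k}$, the claim follows. Conditioning on $\alpha_i$ changes nothing, because $\alpha_i$ is $\mathcal F_0$-measurable.

Claims 1 and 2 give, uniformly in $\tau$,
$$\mathbb E_0\big[|X_i^{(k)}(\tau)|\;\big|\;\alpha_i\big]\le Q^{O(1)}h^k\qquad(1\le k\le5).\tag{7}$$

**Claim 3:** For $0\le k\le3$, the value of $\mathbb E_0[X_i^{(k)}(0)\mid\alpha_i]$ does not depend on $\alpha_i$.

**Proof:** Let $V=(Z_{\cdot,i},\xi_{\cdot,i})\in\mathbb R^{2T}$. In $X_i(\tau)$, the variables $Z_{t,i}$ and $\xi_{t,i}$ occur only multiplied by $\tau$. So $X_i(\tau)=\Xi(\tau,\tau V)$ for a $C^5$ function $\Xi$ determined by $(G,\Psi)$ and the other coordinates. It follows that $X_i^{(k)}(0)$ is a polynomial of degree at most $k$ in $V$. Under $\mathbb P_0$, its coefficients are independent of $(V,\alpha_i)$.

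For both types, $V$ is symmetric, so its first and third moments vanish. Its covariance is the same for both types, because $U(z)-Az$ is uncorrelated with $z$ and has covariance $R$. Conditioning on the coefficients proves the claim, with integrability supplied by (7).

We return to the theorem. Use Taylor's formula with integral remainder, and substitute $X_i^{(4)}(\tau)=X_i^{(4)}(1)-\int_\tau^1X_i^{(5)}$. This gives
$$\Big|X_i(1)-\sum_{k\le3}\frac{X_i^{(k)}(0)}{k!}\Big|\le|X_i^{(4)}(1)|+\int_0^1|X_i^{(5)}(\tau)|\,d\tau.$$
Insert this in (4). The terms of order at most three cancel by Claim 3. The fifth-order terms contribute at most $Q^{O(1)}|\mathcal I|h^5$ by (7).

For the fourth-order terms, Cauchy–Schwarz gives
$$\mathbb E_0\big[|X_i^{(4)}(1)|\;\big|\;\alpha_i=1\big]=p^{-1}\mathbb E^1\big[|Y_{i,4}|\mathbf 1_{\alpha_i=1}\big]\le p^{-1/2}\big(\mathbb E^1Y_{i,4}^2\big)^{1/2},$$
and likewise for $\alpha_i=0$ with $1-p$ in place of $p$. These expectations are all under the same law. By Claim 2, (5) and Claim 1,
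$$\sum_{i\in\mathcal I}\mathbb E^1Y_{i,4}^2\le c\,h^8D\,\mathbb E^1\bar J^8\le Q^{O(1)}h^8D.$$
Applying Cauchy–Schwarz over $i$, we obtain
$$|\mathcal E'(p)|\le Q^{O(1)}\Big[\big(p^{-1/2}+(1-p)^{-1/2}\big)h^4\sqrt{|\mathcal I|D}+|\mathcal I|h^5\Big].$$
Integrating over $p\in(0,1)$ completes the proof. ∎

*Remark.* The proof also covers correlated noise $s(\mathsf K\zeta)_t$, where $\mathsf K$ is an invertible lower-triangular matrix acting in time. Define the twin using $Z=\mathsf K^{-1}\tilde g/s$, and take $\Lambda=\|\mathsf K^{-1}\|_{\rm op}\sqrt T/s$. The drift is multiplied by $\mathsf K^{-1}$ and remains predictable. All bounds hold with $1/s$ replaced by $\|\mathsf K^{-1}\|_{\rm op}/s$.

### A.2 Proof of Theorem 3.5

We smooth the clipping map, bound the influences deterministically, and then verify (2). Constants may now depend on the architecture.

**Smoothing.** Clipping is the map $v\mapsto\chi(\|v\|^2)v$, where $\chi(u)=\min(1,Cu^{-1/2})$. For a smoothing parameter $\delta\in(0,1]$, let $\chi_\delta(u)$ be the average of $\chi(u+\delta w)$, with $w$ drawn from a fixed smooth density supported in $[0,1]$.

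Then $0\le\chi_\delta\le\chi$ and $|\chi_\delta^{(k)}|\le c\delta^{-k}$ for $k\le5$. For $u'\ge u$ we have $\sqrt u\,|\chi'(u')|\le1/(2C)$. Replacing $\chi$ by $\chi_\delta$ therefore changes each clipped gradient by at most $\delta/(2C)$, and each $g_t$ by at most $Q^2\delta$.

By the chain rule for relative entropy, the original and smoothed runs have divergence at most $(\Lambda Q^2\delta)^2/2$. By Pinsker's inequality, their total variation distance is at most
$$Q^3\delta/2.\tag{8}$$
This holds for both optimizers. We work with $\chi_\delta$ from now on.

**Influences.** Fix $\theta$. Let $K\ge Q$ bound the following, on all training examples and on the test input:

- $\|W\|_{\rm op}/\sqrt N$ for every trained matrix;
- the entries of every vector to which a trained matrix is applied;
- the derivatives of orders one to six of every $\phi$, at the points where it is evaluated.

Write $\lesssim$ for inequality up to a factor $K^{O(1)}$. Let $\mathcal I$ be the set of all matrix entries, let $h=N^{-1/2}/\delta$, and let $\Psi$ be the test function $\psi(f(x;\cdot))$.

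**Claim 4:** For each column of each trained matrix, the squared influences of its $N$ entries have sum $\lesssim1$.

**Proof:** Fix the matrix $W$, the column $l$ and one example. For $j\le N$, write $\partial_j=\sqrt N\,\partial/\partial W_{jl}$. For a vector-valued function $F$ of the parameters, let $F^{[k]}$ be the matrix with columns $\partial_1^kF,\dots,\partial_N^kF$. At the given $\theta$, call $F$

- *tame* if $\|F^{[k]}\|_{\rm op}\lesssim1$ for $1\le k\le5$;
- *small* if $\|F\|\lesssim1$ and $\|F^{[k]}\|_{\rm F}\lesssim1$ for $1\le k\le5$.

*Forward pass.* We show by induction that every vector of the network is tame. Inputs and trained vectors have zero derivatives. For $WF/\sqrt N$, the vector $F$ does not depend on $W$, so the first derivative matrix is $F_lI$ and the higher ones vanish. Multiplication by any other normalized trained matrix, or by a fixed $E$, preserves tameness, since these have operator norm at most $K$.

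For an entrywise map, Faà di Bruno's formula expresses each derivative matrix as a sum of boundedly many terms. Each term is a diagonal matrix of derivatives of $\phi$ times a Hadamard product of earlier derivative matrices. Schur's inequality $\|M\circ M'\|_{\rm op}\le\|M\|_{\rm op}\|M'\|_{\rm op}$ gives tameness. The same argument applies with a first partial derivative of $\phi$ in place of $\phi$.

*Operations on small functions.* The Leibniz rule gives four facts.

(i) Smallness is preserved by sums, and by linear and bilinear maps of norm $\lesssim1$ that do not depend on $W$. In each bilinear term, one differentiated factor is square-summable in $j$ and the other factor is bounded.

(ii) If $F\in\mathbb R^N$ is tame with entries $\lesssim1$, then $F/\sqrt N$ is small, because $\|F^{[k]}\|_{\rm F}\le\sqrt N\|F^{[k]}\|_{\rm op}$.

(iii) If $F$ is as in (ii) and $\Delta\in\mathbb R^N$ is small, then $F\circ\Delta$ is small. The term with all derivatives on $F$ satisfies
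$$\|\operatorname{diag}(\Delta)F^{[k]}\|_{\rm F}\le\|\Delta\|\,\|F^{[k]}\|_{\rm op}.$$
Every other term is a derivative matrix of $\Delta$ multiplied entrywise by numbers $\lesssim1$.

(iv) If $\Delta$ is small, so is $W^\top\Delta/\sqrt N$. Indeed,
$$\partial_j^k\big(W^\top\Delta/\sqrt N\big)=W^\top\partial_j^k\Delta/\sqrt N+k\,(\partial_j^{k-1}\Delta_j)\,e_l,$$
and $\sum_j|\partial_j^{k-1}\Delta_j|^2\lesssim1$.

*Backward pass.* Backpropagation starts from $\nabla\ell(f,y)$, padded with zeros. This vector is small, because $f^{[k]}$ has only $q$ rows and the derivatives of $\ell$ are bounded. Each further step adds vectors, multiplies by a transposed matrix, or multiplies entrywise by a partial derivative of some $\phi$. By (i), (iii) and (iv), every backpropagated vector is small.

The gradient with respect to a trained vector is a sum of backpropagated vectors. The gradient with respect to a trained matrix is a sum, over the uses of that matrix, of terms $\Delta F^\top/\sqrt N$. By (i) and (ii), the full per-example gradient $\Gamma$ is small.

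The entry of $\Gamma$ at $W_{jl}$ is $\Theta_j/\sqrt N$, where $\Theta=\sum F_l\Delta$ is summed over the uses of $W$. The scalars $F_l$ are at most $K$ and do not depend on $W$, so $\Theta$ is also small.

*Clipping.* The scalar $\|\Gamma\|^2$ is small by (i). Write $\bar\chi=\chi_\delta(\|\Gamma\|^2)\in[0,1]$. The chain and product rules give, for $1\le k\le5$,
$$\sum_j\|\partial_j^k(\bar\chi\Gamma)\|^2+\sum_j|\partial_j^{k-1}(\bar\chi\Theta_j)|^2\lesssim\delta^{-2k}.$$
Similarly, $\sum_j|\partial_j^k\psi(f)|^2\lesssim1$.

Returning to derivatives in $W_{jl}$, and including the factor $N^{-1/2}$ in front of $\Theta_j$, multiplies each of these sums by $N^{-k}$. They are then $\lesssim h^{2k}$. Averaging over the batch costs a factor at most $Q$ in norm. This proves the claim.

With $D=N$, Claim 4 gives $M_t\le K^{O(1)}$.

**Verifying (2).** We use two standard facts about independent centered variables of $\psi_2$-norm at most $b'$ (Vershynin, 2018, Theorems 2.6.3 and 4.4.5). For $v\ge1$, each of the following fails with probability at most $2e^{-v^2}$.

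- A linear combination with coefficient vector $w$ has absolute value at most $cb'\|w\|v$.
- An $N\times N$ matrix of such variables has operator norm at most $cb'\sqrt N v$.

Let $\theta=\rho_t\theta_0+\xi$ with $\xi$ as in (2). In case (b), only the operator norms need to be controlled, and the second fact suffices.

In case (a), the matrix entries of $\theta$ are independent and centered, with $\psi_2$-norm at most $3Q$. For a vector $WF/\sqrt N$, condition on all parameters other than $W$, which fixes $F$. By the first fact, a given entry is at most $cQv\|F\|_\infty$ except with probability $2e^{-v^2}$. The same bound without $\|F\|_\infty$ holds for an entry of a trained vector.

Take $v=cu\sqrt Q$ and use $\log(nd)\le Q$. With probability at least $1-2e^{-u^2}$, these bounds and the operator norm bounds hold simultaneously for all entries, all vectors and all $n+1$ inputs. Fixed matrices increase $\|\cdot\|_\infty$ by a factor at most $Q$, and the maps $\phi$ and their derivatives grow polynomially. Induction along the list therefore allows $K=(Qu)^{O(1)}$. This proves (2) in both cases.

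**Conclusion.** Since $\|G_t\|\le Q^2$, Theorem 3.6 applies with $Q^2$ in place of $Q$. We have $|\mathcal I|=O(N^2)$, so its bound is
$$Q^{O(1)}\big(h^4N^{3/2}+N^2h^5\big)\le Q^{O(1)}\delta^{-5}N^{-1/2}.$$
Add the smoothing errors from (8) and choose $\delta=N^{-1/12}$. ∎

## B. Privacy Guarantees: Proofs

On pure noise, put
$$V_t=\hat v_t/\Phi=\sum_{k\le t}w_{tk}z_k^2,\qquad w_{tk}=\omega_t\beta_2^{t-k}.$$
The weights sum to one, and the largest is $\omega_t$. Define the probability law $\mathbb E_k[\,\cdot\,]=\mathbb E[z_k^2\,\cdot\,]$. Under it, $z_k^2$ has law $\chi^2_3$ and the other squares are unchanged. So for $k\le t$ and any nonnegative function $F$,
$$\mathbb E_kF(V_t)=\mathbb EF(V_t+w_{tk}\chi^2_2),\tag{9}$$
with an independent $\chi_2^2$ variable. The variance of $V_t$ is
$$\nu_t^2=2\omega_t\frac{1+\beta_2^t}{1+\beta_2}\ge\omega_t\ge1-\beta_2.$$
Put $X_t=(V_t-1)/\nu_t$. Since $\omega_t/\nu_t\le\sqrt{\omega_t}$, the Berry–Esseen theorem and (9) give, for $X\sim\mathcal N(0,1)$,
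$$\sup_x\big|\mathbb P_t(X_t\le x)-\Pr(X\le x)\big|=O(\sqrt{\omega_t}).\tag{10}$$

### B.1 Proof of Theorem 3.7

The vector $U$ is a fixed linear function of the updates $u_t=sz_tP_t$. Forming the twin commutes with such linear maps, so it suffices to form the twin of $u$.

Each $P_t$ is unchanged by flipping the sign of any $z_k$. Hence $\mathbb E[u_tz_k]=\mathbb E[u_tu_k]=0$ for $k\ne t$. Also $\mathbb E[u_tz_t]=sp_t$ and $\mathbb Eu_t^2=s^2p_t^2\kappa_t$. The twin's update is therefore $p_t\tilde g_t$ plus independent Gaussian noise of variance $s^2p_t^2(\kappa_t-1)$. It has the form $p_t(g_t+s\sqrt{\kappa_t}\,\zeta_t')$ with independent standard Gaussian $\zeta'_t$, as claimed.

Part 1 is Jensen's inequality under $\mathbb E_t$.

For part 2, let $e_0=\epsilon_0/\Phi$. By (9), the quantity $\mathbb E_k(V_t+e_0)^{-1}$ is smallest at $k=t$. So
$$\mathbb E_t\frac1{V_t+e_0}\le\sum_kw_{tk}\,\mathbb E_k\frac1{V_t+e_0}=\mathbb E\frac{V_t}{V_t+e_0}\le\frac1{1+e_0}.$$
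By Jensen's inequality and (9), $\mathbb E_t(V_t+e_0)^{-1/2}\ge(1+2\omega_t+e_0)^{-1/2}$. Thus $\kappa_t\le1+2\omega_t$.

For part 3, the variable $\sqrt\gamma P_t$ lies in $(0,1]$ and tends to $\mathbf 1\{V_t\le1\}$ as $\gamma\to0$. Hence
$$\lim_{\gamma\to0}\kappa_t=1/\mathbb P_t(V_t\le1).$$
By (10), this tends to $2$ as $\omega_t\to0$. It remains to prove the strict inequality.

**Claim 5:** $\mathbb P_t(V_t\le1)<1/2$.

**Proof:** Put $a_k=w_{tk}/\omega_t\in(0,1]$ and $x=1/(2\omega_t)=\frac12\sum_ka_k$. By (9), the Laplace transform of $V_t/(2\omega_t)$ under $\mathbb P_t$ is $(1+z)^{-1}\prod_k(1+a_kz)^{-1/2}$. Laplace inversion gives
$$\mathbb P_t(V_t\le1)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}\frac{e^{H(z)}}{z(1+z)}\,dz,\qquad H(z)=xz-\frac12\sum_k\log(1+a_kz).$$
The function $H$ is analytic off $(-\infty,-1]$, and $H(z)=cz^2+O(z^3)$ near zero with $c>0$. We move the contour to a path on which $H$ is real.

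For $z=u+iy$ with $y>0$,
$$\operatorname{Im}H(z)=\frac12\sum_k\big(a_ky-\arg(1+a_kz)\big).\tag{11}$$
The derivative of (11) in $u$ is $\operatorname{Im}H'(z)>0$. The expression is positive for $u\ge0$ and tends to $xy-\pi t/2$ as $u\to-\infty$. For each $0<y<y_*:=\pi t/(2x)$, it therefore has a unique zero $u(y)<0$, which depends smoothly on $y$.

As $y\to0$, the expansion of $H$ gives $u(y)=O(y^2)$. As $y\to y_*$, we have $u(y)\to-\infty$, because (11) is positive at $y=y_*$ for every $u$. Along the path $z(y)=u(y)+iy$, the function $H$ is real and
$$\frac{dH}{dy}=-\frac{|H'|^2}{\operatorname{Im}H'}<0.$$
Thus $e^H$ decreases strictly from $1$ to $0$.

Deform the contour to this path and its conjugate, passing to the right of the pole at zero. The connecting arcs at infinity contribute nothing, because the integrand is $O(|z|^{-2})$ there. The indentation at zero contributes $1/2$. Let $\vartheta=\arg\frac z{1+z}\in(0,\pi)$ along the path, so that $\vartheta\to\pi/2$ as $y\to0$. Integrating by parts,
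$$\mathbb P_t(V_t\le1)=\frac12+\frac1\pi\int e^H\,d\vartheta=\frac12+\frac1\pi\int\Big(\frac\pi2-\vartheta\Big)\,d(e^H).$$

It suffices to show that $\vartheta<\pi/2$ on the path. Suppose that $y>0$ and $|1+z|\le1$. Then $|1+a_kz|\le1$ by convexity, and
$$\arg(1+a_kz)>\sin\arg(1+a_kz)=\frac{a_ky}{|1+a_kz|}\ge a_ky.$$
So (11) is negative, and $z$ is not on the path. On the path we therefore have $|1+z|>1$, which gives $\operatorname{Re}\frac z{1+z}=1-\operatorname{Re}\frac1{1+z}>0$. This proves the claim and the theorem. ∎

### B.2 Proof of Theorem 3.8

Let $\varphi_\varrho(x)=\sqrt{\varrho/\max(x,\varrho)}$, a nonincreasing function with values in $(0,1]$. Put $\mu_j(\varrho)=\mathbb E\varphi_\varrho(X)^j$. Then $\kappa=\mu_2/\mu_1^2$ and $\mu_1\ge1/2$. The two limits of $\kappa$ follow by dominated convergence.

For monotonicity, let $Y=\max(X,0)^{-1/2}\in(0,\infty]$, $y=\varrho^{-1/2}$ and $Y_y=\min(Y,y)$. Then $\kappa=\mathbb EY_y^2/(\mathbb EY_y)^2$, and
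$$\frac{d}{dy}\log\kappa=2\Pr(Y>y)\Big(\frac y{\mathbb EY_y^2}-\frac1{\mathbb EY_y}\Big)>0.$$

We turn to (3). Since $\operatorname{Cov}U=AA^\top+R$, we must show that every linear combination $\mathcal U$ of the updates satisfies
$$\mathbb E\,\mathcal U^2\ge\sum_k\kappa_k\big(\mathbb E[\mathcal Uz_k]\big)^2.$$
Write $\pi_t=\sqrt\gamma P_t$. Absorbing constants into the coefficients $w_t$, any such combination has the form
$$\mathcal U=\sum_kz_kW_k,\qquad W_k=\sum_{t=k}^Tw_t\beta_1^{t-k}\pi_t.$$
The $W_k$ depend only on the squares $z_j^2$, so cross terms vanish. The required inequality becomes
$$\sum_k\mathbb E_kW_k^2\ge\sum_k\kappa_k(\mathbb E_kW_k)^2.\tag{12}$$

Since $\omega_k$ decreases, the steps with $\omega_k\le\bar\omega$ form a final interval $k\ge k_0$. For $k<k_0$ we have $\kappa_k=1$, and Jensen's inequality handles these terms one by one. From now on, all sums and vector norms range over $k\ge k_0$. The notation $o(1)$ refers to $\bar\omega\to0$, uniformly in $T$, $\beta_2$, $\gamma$ and $w$.

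We first show that $\pi_t$ changes little over the momentum window. Put $\varrho_k=\gamma/(\Phi\nu_k)\le\varrho$. Then
$$\pi_{k+j}=\varphi_{\varrho_k}\Big(X_k+\frac{V_{k+j}-V_k}{\nu_k}\Big).$$
The recursion $V_t-V_{t-1}=\omega_t(z_t^2-V_{t-1})$ gives $\mathbb E_k|V_{k+j}-V_k|/\nu_k\le4j\sqrt{\bar\omega}$. A monotone function with values in $[0,1]$ is an average of indicators of half-lines. By (10) and Markov's inequality, for every $v>0$,
$$\mathbb E_k(\pi_{k+j}-\pi_k)^2\le\sup_x\mathbb P_k(|X_k-x|\le v)+\frac{4j\sqrt{\bar\omega}}v\le v+O(\sqrt{\bar\omega})+\frac{4j\sqrt{\bar\omega}}v.$$
Take $v=\bar\omega^{1/4}$. Then
$$\delta_j:=\sup_k\big(\mathbb E_k(\pi_{k+j}-\pi_k)^2\big)^{1/2}\le1$$
is $o(1)$ for each fixed $j$. Dominated convergence gives $\sum_j\beta_1^j\delta_j=o(1)$.

Let $c_k=\sum_{t=k}^Tw_t\beta_1^{t-k}$, with $c_{T+1}=0$. Then $w_k=c_k-\beta_1c_{k+1}$, so $\|w\|\le2\|c\|$. By the inequalities of Minkowski and Young,
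$$\Big(\sum_k\mathbb E_k(W_k-c_k\pi_k)^2\Big)^{1/2}\le\Big(\sum_j\beta_1^j\delta_j\Big)\|w\|=o(1)\|c\|.$$
By (10) and monotonicity, $\mathbb E_k\pi_k^j=\mu_j(\varrho_k)+o(1)$ for $j=1,2$. Consequently,
$$\sum_k\mathbb E_kW_k^2-\kappa'\sum_k(\mathbb E_kW_k)^2=\sum_k\big(\kappa(\varrho_k)-\kappa'\big)\mu_1(\varrho_k)^2c_k^2+o(1)\|c\|^2.$$
Since $\kappa(\varrho_k)\ge\kappa(\varrho)$ and $\mu_1\ge1/2$, the right side is at least
$$\Big(\frac{\kappa(\varrho)-\kappa'}4-o(1)\Big)\|c\|^2.$$
This is nonnegative for small enough $\bar\omega$, which proves (12). ∎

## C. Future Work

Our example shows that equivalence can require width of order $\Lambda^2$, while our proof needs a larger power of $\Lambda$. The sharp threshold would tell practitioners when adaptivity can begin to help. The proof does not cover ReLU activations, matrix optimizers such as Muon and Shampoo, or methods that precondition before clipping. The last class changes the privacy mechanism itself, so it is the natural place to seek benefits from adaptivity that survive at large width.
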